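\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Consistent Vector-Based MSE Estimation for Portfolio Optimization:\\ A Correction with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the choice of the regularization parameter of a global minimum-variance portfolio when the numbers of assets and observations are comparable. Mahadi, Ballal, Moinuddin, Al-Naffouri and Al-Saggaf choose it by minimizing the mean-squared error (MSE) of an estimated noise vector. Their two theorems give an asymptotic formula for this MSE and an estimator claimed to be consistent. We show that both theorems are false as stated, for identity covariance and every limiting ratio of dimension to sample size. Their formulas can even have negative limits. We then give a corrected formula and a strongly consistent estimator of the same MSE, in the same Gaussian model and for every ratio. Only one term of each formula changes. The proof uses a sixth-moment bound, a rank-one identity and concavity, and it quotes no result of random matrix theory. It needs only a bound on the normalized trace of the covariance matrix, and the convergence is uniform over the range of the line search.
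\end{abstract}

\section{Introduction}
The weights of the global minimum-variance portfolio (GMVP) depend on the inverse of the covariance matrix $\Sigma$ of the returns. When the number $p$ of assets is comparable to the number $n$ of observations, the sample covariance matrix (SCM) $\Sh$ is singular or badly conditioned. It is therefore commonly replaced by $\Sh+\gamma I$, and the problem becomes that of choosing $\gamma>0$.

Ledoit and Wolf \cite{LW} tune the shrinkage through a Frobenius loss, and Rubio, Mestre and Palomar \cite{RMP} through the portfolio variance. Mahadi et al.\ \cite{M} use the MSE of an estimate of the noise vector. Their Theorem~1 is an asymptotic formula for this MSE, and their main result, Theorem~2, is an estimator of it. The MSE contains a cross term with the product $\Sigma^{1/2}\Sh^{1/2}$. In \cite{M}, this term is evaluated as though $\Sh^{1/2}$ were an SCM with population covariance $\Sigma^{1/2}$. It is not, and \emph{neither theorem is true as printed} (Proposition~\ref{prop}). All our references to \cite{M} are to the arXiv text of April 2022.

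Several earlier works bear on the repair. The fixed-point equation below is that of Mar\v{c}enko and Pastur \cite{MP}, and deriving it by removing one row is classical \cite{BS}. Ledoit and P\'ech\'e \cite{LP} find the limits of resolvent traces weighted by functions of $\Sigma$. Stark and D\"ornemann \cite{SD} give uniform rates for such traces and their derivatives, also for non-Gaussian data; like us, they use subsequences to avoid assuming a limiting spectrum. Wang, Zavatone-Veth and Pehlevan \cite{WZP} pass from resolvents to fractional powers of the SCM by integration. Tiomoko and Couillet \cite{TC} estimate related square-root functionals when $p<n$. El Karoui \cite{EK} estimates the population spectrum by fitting the Mar\v{c}enko--Pastur equation, and Li et al.\ \cite{Li} do so by least squares on the real line. Our fitting step is a nonparametric version of the latter method.

In this paper, we prove corrected forms of both theorems without invoking any of these results. The simplification comes from comparing the diagonal of the resolvent with an \emph{observable} scalar $\kh(t)$, for real $t>0$ only. That scalar almost solves a monotone equation, so no separate concentration argument for traces is needed. All the functions of $t$ that occur are concave, so their derivatives and the required integrals converge without complex analysis. The same limiting argument then serves for the MSE, its asymptotic formula and its estimator.

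\section{Global Minimum Variance Portfolio}
The returns are
\[
y_j=\mu+\Sigma^{1/2}x_j\in\mathbb{R}^p,\qquad j=0,1,\dots,n,
\]
where $\Sigma$ is deterministic and positive semidefinite. As in the derivations of \cite[Sections 6--9]{M}, the $x_j$ are independent $\mathcal N(0,I_p)$ vectors. We observe $y_1,\dots,y_n$, while $y_0$ is a future return. Put
\[
\widehat\mu=\frac1n\sum_{j=1}^n y_j,\qquad
\Sh=\frac1{n-1}\sum_{j=1}^n(y_j-\widehat\mu)(y_j-\widehat\mu)^T,\qquad
Q(t)=(\Sh+tI)^{-1}.
\]
The regularized GMVP has weights
\begin{equation}\label{w}
\widehat w(\gamma)=\frac{Q(\gamma)\one_p}{\one_p^TQ(\gamma)\one_p}.
\end{equation}

\section{The Corrected Vector-Based MSE Estimator}
The noise estimate of \cite{M} is $\widehat x_0=\Sh^{1/2}Q(\gamma)(y_0-\widehat\mu)$. Its normalized error is (see Section~\ref{sec:mse})
\begin{equation}\label{mse}
\MSE(\gamma)=\frac1n\E\|x_0-\widehat x_0\|^2
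=\frac pn+\frac{n+1}{n}\,\E A(\gamma)-2\,\E B(\gamma),
\end{equation}
where
\[
A(\gamma)=\frac1n\tr\bigl[\Sigma\Sh Q(\gamma)^2\bigr],\qquad
B(\gamma)=\frac1n\tr\bigl[\Sigma^{1/2}\Sh^{1/2}Q(\gamma)\bigr].
\]
Fix any compact search interval $\Gamma\subset(0,\infty)$ of positive length.

\medskip
\noindent\textit{Assumption 1}: $p/n\to c\in(0,\infty)$, and $\frac1n\tr\Sigma\le L$ for some constant $L$, which need not be known.
\medskip

The trace condition is weaker than the boundedness of $\Sigma$ used in \cite[Sections 6 and 8]{M}. It allows singular $\Sigma$, as well as eigenvalues of order $p$.

Let $H_n$ be the measure that puts mass $1/n$ at each eigenvalue $\sigma_1,\dots,\sigma_p$ of $\Sigma$. For a finite measure $G$ on $[0,\infty)$ with $m(G)=\int\sigma\,dG<\infty$, define
\[
\psi_{a,G}(u)=\int\frac{\sigma^a u}{\sigma+u}\,dG(\sigma),\qquad u>0,\quad a\in\{0,\tfrac12,1\},
\]
with $\sigma^0=1$. For $t>0$, let $\kappa_G(t)$ be the unique positive solution $u$ of
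\begin{equation}\label{fp}
u=t+\psi_{1,G}(u)
\end{equation}
(see Lemma~\ref{lem:fp}), and set $\varphi_G(t)=\psi_{1/2,G}(\kappa_G(t))$. The square root of $\Sh$ will enter through the transform
\[
\T f(\gamma)=\frac1\pi\int_0^\infty\frac{f(t)-f(\gamma)}{t-\gamma}\,\frac{dt}{\sqrt t}.
\]

\begin{theorem}\label{th1}
Under Assumption 1, uniformly in $\gamma\in\Gamma$,
\begin{equation}\label{de}
\MSE(\gamma)=\frac pn+\frac{n+1}{n}\bigl(\kappa_{H_n}'(\gamma)-1\bigr)-2\,\T\varphi_{H_n}(\gamma)+o(1).
\end{equation}
\end{theorem}
\noindent\textit{Proof:} see Section~\ref{sec:th1}.
\medskip

To estimate \eqref{de} from the data, put
\begin{equation}\label{kh}
\kh(t)=\frac{t}{1-\frac1n\tr[\Sh Q(t)]}.
\end{equation}
Let $\Hh_n$ be any minimizer of
\begin{equation}\label{fit}
J_n(G)=\int_\Gamma\bigl[\kh(t)-t-\psi_{1,G}(\kh(t))\bigr]^2dt
\end{equation}
among the measures $G$ on the grid $\{0,\frac1n,\frac2n,\dots,n\}$ that have mass $p/n$ and satisfy $m(G)\le\frac2n\tr\Sh$. In the weights of $G$, this is a convex quadratic program over a nonempty compact polytope.

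\begin{theorem}\label{th2}
Under Assumption 1, the estimator
\begin{equation}\label{est}
\widehat{\MSE}(\gamma)=\frac pn+\frac{n+1}{n}\bigl(\kh'(\gamma)-1\bigr)-2\,\T\varphi_{\Hh_n}(\gamma)
\end{equation}
satisfies $\sup_{\gamma\in\Gamma}|\widehat{\MSE}(\gamma)-\MSE(\gamma)|\to0$ almost surely. Consequently, if $\widehat\gamma$ minimizes \eqref{est} on $\Gamma$, then $\MSE(\widehat\gamma)-\min_\Gamma\MSE\to0$ almost surely.
\end{theorem}
\noindent\textit{Proof:} see Section~\ref{sec:th2}.

\subsection{Summary of the corrected method}
\begin{enumerate}
\item Compute $\Sh$ and the function $\kh$ in \eqref{kh}.
\item Minimize \eqref{fit}, once, to obtain $\Hh_n$.
\item Minimize \eqref{est} over $\Gamma$ to obtain $\widehat\gamma$.
\item Return the weights $\widehat w(\widehat\gamma)$ in \eqref{w}.
\end{enumerate}

\section{Evaluation of the Original Formulas}
Theorems 1 and 2 of \cite{M} assert, respectively, that $\MSE(\gamma)$ is asymptotically equal to
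\begin{align}
M_1&=\frac pn+\frac{n+1}{n}\bigl(\tilde\delta_1+\gamma D\tilde\delta_1\bigr)\frac1n\tr\bigl[\Sigma^2(\tilde\delta_1\Sigma+\gamma I)^{-2}\bigr]-2\Re\delta_2,\label{old1}\\
M_2&=\frac pn+\frac{n+1}{n}\,\frac{(1+\hat\delta_1)^2}{D\hat\delta_1}
\Bigl[\bigl(\hat{\tilde\delta}_1+\gamma D\hat{\tilde\delta}_1\bigr)D\hat\delta_1-\frac1n\tr\bigl[\Sh Q(\gamma)^2\bigr]\Bigr]-2\Re\hat\delta_2.\label{old2}
\end{align}
Here $\tilde\delta_k=1/(1+\delta_k)$, $\hat{\tilde\delta}_1=1/(1+\hat\delta_1)$, $\hat\delta_k=v_k/(1-v_k)$, and
\begin{align*}
\delta_1&=\tfrac1n\tr\bigl[\Sigma(\tilde\delta_1\Sigma+\gamma I)^{-1}\bigr],&
\delta_2&=\tfrac1n\tr\bigl[\Sigma^{1/2}(\tilde\delta_2\Sigma^{1/2}-i\sqrt\gamma I)^{-1}\bigr],\\
v_1&=\tfrac1n\tr\bigl[\Sh Q(\gamma)\bigr],&
v_2&=\tfrac1n\tr\bigl[\Sh^{1/2}(\Sh^{1/2}-i\sqrt\gamma I)^{-1}\bigr].
\end{align*}
The systems in \cite{M} also appear with a factor $(n-1)/n$ in $\tilde\delta_k$, which does not affect the limits. We write $D$ for the prime of \cite{M}. By Eq.~(34) there, it is the derivative in $z=-\gamma$, so $D=-d/d\gamma$.

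The middle terms of \eqref{old1} and \eqref{old2} are correct: they equal those of \eqref{de} and \eqref{est}. For the first, $\kappa=\gamma/\tilde\delta_1$ solves \eqref{fp} with $G=H_n$ and $t=\gamma$. The coefficient of $(n+1)/n$ in \eqref{old1} is then $\kappa'\psi_{1,H_n}'(\kappa)=\kappa'-1$. For the second, $\kh=\gamma(1+\hat\delta_1)$ and $D\hat\delta_1=(1+\hat\delta_1)^2\frac1n\tr[\Sh Q^2]$. The coefficient in \eqref{old2} is therefore $\hat\delta_1-\gamma D\hat\delta_1=\kh'-1$.

The error lies in the last terms. For $\Sigma=I$, the equation for $\delta_2$ reads
\begin{equation}\label{quad}
i\sqrt\gamma\,\delta_2^2-\bigl(1-\tfrac pn-i\sqrt\gamma\bigr)\delta_2+\tfrac pn=0.
\end{equation}
The real parts of its roots add up to $-1$. A root with real part at most $-1/2$ cannot approximate $\E B\ge0$, so we take the root with the larger real part.

\begin{proposition}\label{prop}
Let $\Sigma=I$ and $p/n\to c\in(0,\infty)$. For fixed $\gamma>0$, the quantities $\MSE(\gamma)$, $M_1$ and $M_2$ have deterministic limits, the last in probability.
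\begin{enumerate}
\item[(a)] If $c<1$, the limits of $M_1$ and $M_2$ both tend to $-c^2/(1-c)$ as $\gamma\downarrow0$. They are thus negative for all small $\gamma$, although $\MSE(\gamma)\ge0$.
\item[(b)] For every $c$ and all sufficiently large $\gamma$, the limits of $M_1$ and $M_2$ both differ from that of $\MSE(\gamma)$.
\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} see Section~\ref{sec:prop}.

\section{Conclusion}
The vector-based MSE of \cite{M} can be estimated consistently for every $c\in(0,\infty)$, and a line search on the estimate is asymptotically optimal for that criterion. The printed formulas do not achieve this, because their cross terms are wrong. Our replacement costs one quadratic program and a one-dimensional integral. We prove no convergence rate, and we make no claim about the market-data experiments of \cite{M}.

\section{Mathematical Tools}
Work in an orthonormal eigenbasis of $\Sigma$, and put $N=n-1$ and $X=[x_1\cdots x_n]$. Let the columns of $V\in\mathbb{R}^{n\times N}$ be an orthonormal basis of $\one_n^\perp$. The rows $g_1^T,\dots,g_p^T$ of $XV$ are independent standard Gaussian vectors, independent of $X\one_n$ and hence of $\widehat\mu$. With $Z=\Sigma^{1/2}XV/\sqrt N$, we have
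\[
\Sh=ZZ^T,\qquad K:=Z^TZ=\frac1N\sum_{k=1}^p\sigma_kg_kg_k^T.
\]
The matrices $\Sh$ and $K$ have the same nonzero eigenvalues. Writing $R=(K+tI)^{-1}$, we get $\tr[\Sh Q(t)]=N-t\tr R$, so
\begin{equation}\label{harm}
\frac1{\kh(t)}=\frac1n\Bigl(\frac1t+\tr R\Bigr).
\end{equation}
Thus $\kh(t)$ is the harmonic mean of $n$ numbers, namely $t$ and the eigenvalues of $K+tI$. In particular,
\begin{equation}\label{khb}
t\le\kh(t)\le t+\tfrac1n\tr\Sh.
\end{equation}
Moreover, $\kh$ is concave. Indeed, if $s_j$ is the sum of the $(-j)$th powers of these numbers, then $\kh''=2n(s_2^2-s_1s_3)/s_1^3\le0$ by the Cauchy--Schwarz inequality.

The first lemma contains the only probabilistic estimate that we need.

\begin{lemma}\label{lem:diag}
Under Assumption 1, there is an event $\Omega_0$ of probability one on which $\tr\Sh=(1+o(1))\tr\Sigma$ and, for every rational $t>0$,
\[
\max_{k\le p}\Bigl|\,tQ(t)_{kk}-\frac{\kh(t)}{\sigma_k+\kh(t)}\Bigr|\to0.
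\]
\end{lemma}

\begin{proof}
Let $W_k$ be symmetric $N\times N$ matrices with norms bounded by a constant, with $W_k$ independent of $g_k$. Condition on $W_k$ and diagonalize it. Then $g_k^TW_kg_k-\tr W_k$ is a sum of $N$ independent centered variables with bounded sixth moments. Its sixth moment is $O(N^3)$, since only products with at most three distinct indices contribute. By Markov's inequality and a union bound, the probability that one of these $p$ sums exceeds $\varepsilon N$ in modulus is $O(p\,\varepsilon^{-6}N^{-3})$. This is summable in $n$, so the Borel--Cantelli lemma gives
\begin{equation}\label{qf}
\max_k\frac1N\bigl|g_k^TW_kg_k-\tr W_k\bigr|\to0\quad\text{almost surely}.
\end{equation}
Taking $W_k=I$ gives $\tr\Sh=\sum_k\sigma_k\|g_k\|^2/N=(1+o(1))\tr\Sigma$. Hence $\kh(t)$ stays bounded, by \eqref{khb}.

Next put $R_k=(K-\sigma_kg_kg_k^T/N+tI)^{-1}$ and $q_k=g_k^TR_kg_k/N$. The matrix $R_k$ is independent of $g_k$, and $0\preceq R_k\preceq I/t$. The identity $tQ(t)=I-ZRZ^T$ and the Sherman--Morrison formula give
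\[
tQ(t)_{kk}=\frac1{1+\sigma_kq_k},\qquad
0\le\tr R_k-\tr R=\frac{\sigma_kg_k^TR_k^2g_k/N}{1+\sigma_kq_k}\le\frac1t.
\]
By \eqref{harm} and $0\le\tr R\le N/t$, we also have $0\le1/\kh(t)-\frac1N\tr R\le1/(nt)$. So \eqref{qf} with $W_k=R_k$ yields $\max_k|q_k-1/\kh(t)|\to0$ almost surely. Finally,
\[
\Bigl|\frac1{1+\sigma_kq_k}-\frac1{1+\sigma_k/\kh(t)}\Bigr|\le\kh(t)\,\Bigl|q_k-\frac1{\kh(t)}\Bigr|.
\]
Intersecting the events for rational $t$ completes the proof.
\end{proof}

The other two lemmas are deterministic. We write $G_n\Rightarrow G$ when the integrals of all bounded continuous functions converge.

\begin{lemma}\label{lem:fp}
Equation \eqref{fp} has a unique positive solution, and it lies in $[t,t+m(G)]$. The functions $\kappa_G$ and $\varphi_G$ are smooth and concave, with $\kappa_G'>0$ and $0\le\varphi_G\le\int(1+\sigma)\,dG$. If $G_n\Rightarrow G$ and $m(G_n)$ is bounded, then:
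\begin{enumerate}
\item[(a)] $\psi_{a,G_n}(u_n)\to\psi_{a,G}(u)$ whenever $u_n\to u>0$;
\item[(b)] if $u_n\ge t$ is bounded and $u_n-t-\psi_{1,G_n}(u_n)\to0$, then $u_n\to\kappa_G(t)$.
\end{enumerate}
In particular, $\kappa_{G_n}\to\kappa_G$ and $\varphi_{G_n}\to\varphi_G$ pointwise.
\end{lemma}

\begin{proof}
Equation \eqref{fp} says that $t/u+\int\sigma/(\sigma+u)\,dG=1$. The left side decreases strictly from $\infty$ to $0$, so there is exactly one solution. Its bounds follow from $0\le\psi_{1,G}\le m(G)$. The function $\tau(u)=u-\psi_{1,G}(u)$ is smooth and convex, and at the solution
\[
\tau'(u)=1-\int\frac{\sigma^2}{(\sigma+u)^2}\,dG\ge1-\int\frac{\sigma}{\sigma+u}\,dG=\frac tu>0.
\]
Its inverse $\kappa_G$ is therefore smooth and concave, with positive derivative. The claims about $\varphi_G$ follow because $\psi_{1/2,G}$ is smooth, nondecreasing, concave and at most $\int\sqrt\sigma\,dG$.

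For (a), the integrand $\sigma^au/(\sigma+u)$ is bounded and continuous in $\sigma$, and its derivative in $u$ lies in $[0,u^{a-1}]$ for all $\sigma$. For (b), every limit point of $u_n$ solves \eqref{fp}, by (a).
\end{proof}

\begin{lemma}\label{lem:conc}
Let $f_n\ge0$ be differentiable concave functions on $(0,\infty)$ that converge at every rational point to a differentiable function $f$. Let $\gamma_n\to\gamma$ in $\Gamma$. Then $f_n\to f$ locally uniformly and $f_n'(\gamma_n)\to f'(\gamma)$. If also $f_n\le C$ for a constant $C$, then $\T f_n(\gamma_n)\to\T f(\gamma)$.
\end{lemma}

\begin{proof}
A nonnegative concave function on $(0,\infty)$ is nondecreasing. Since $f$ is continuous, the convergence is therefore locally uniform. For the derivative, let $n\to\infty$ and then $h\downarrow0$ in
\[
\frac{f_n(\gamma_n+h)-f_n(\gamma_n)}h\le f_n'(\gamma_n)\le\frac{f_n(\gamma_n)-f_n(\gamma_n-h)}h.
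\]
Concavity and nonnegativity also give $f_n(r)\ge(r/s)f_n(s)$ for $r<s$. Hence
\[
0\le\frac{f_n(t)-f_n(\gamma_n)}{t-\gamma_n}\le\frac{C}{\max(t,\min\Gamma)}.
\]
The right side is integrable against $dt/\sqrt t$, so dominated convergence proves the last claim.
\end{proof}

\section{Deriving the MSE Formula}\label{sec:mse}
With $P=\Sh^{1/2}Q(\gamma)$, we have $x_0-\widehat x_0=(I-P\Sigma^{1/2})x_0+P(\widehat\mu-\mu)$. Here $x_0$, $\widehat\mu-\mu$ and $P$ are independent, and the first two are centered with covariances $I$ and $\Sigma/n$. Expanding the square gives \eqref{mse}, as in \cite{M}.

We now express $A$ and $B$ through
\[
F_a(t)=\frac1n\tr\bigl[\Sigma^a\,tQ(t)\bigr],\qquad a\in\{0,\tfrac12,1\}.
\]
Each $F_a$ is a nonnegative combination of the functions $t/(\lambda+t)$, where $\lambda$ runs over the eigenvalues of $\Sh$. It is thus smooth and concave, and $0\le F_a\le p/n+L$. For $\lambda\ge0$,
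\[
\frac1{t-\gamma}\Bigl(\frac t{\lambda+t}-\frac\gamma{\lambda+\gamma}\Bigr)=\frac{\lambda}{(\lambda+t)(\lambda+\gamma)},
\qquad
\frac1\pi\int_0^\infty\frac\lambda{\lambda+t}\,\frac{dt}{\sqrt t}=\sqrt\lambda.
\]
These identities give
\begin{equation}\label{AB}
A(\gamma)=F_1'(\gamma),\qquad B(\gamma)=\T F_{1/2}(\gamma).
\end{equation}

\section{Proof of Theorem 1}\label{sec:th1}
Take any sequence $\gamma_n\in\Gamma$. Since $m(H_n)\le L$, the measures $H_n$ are tight. Every subsequence therefore has a further subsequence on which
\begin{equation}\label{sub}
\gamma_n\to\gamma\in\Gamma,\qquad H_n\Rightarrow H,
\end{equation}
where $H$ has mass $c$ and $m(H)\le L$. It suffices to prove \eqref{de} at $\gamma_n$ along every subsequence satisfying \eqref{sub}.

Work on $\Omega_0$ and fix a rational $t>0$. Summing the estimate of Lemma~\ref{lem:diag} with the weights $\sigma_k^a/n$, whose total is bounded, gives
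\begin{equation}\label{Fa}
F_a(t)-\psi_{a,H_n}(\kh(t))\to0.
\end{equation}
By the definitions, $p/n-F_0(t)=1-t/\kh(t)$ and $p/n-\psi_{0,H_n}(u)=\psi_{1,H_n}(u)/u$. As $\kh(t)$ is bounded, the case $a=0$ of \eqref{Fa} becomes
\[
\kh(t)-t-\psi_{1,H_n}(\kh(t))\to0.
\]
Lemma~\ref{lem:fp}(b) identifies the limit of $\kh(t)$. Lemma~\ref{lem:fp}(a) and \eqref{Fa} then give the other two limits in
\begin{equation}\label{lim}
\kh(t)\to\kappa_H(t),\qquad F_1(t)\to\kappa_H(t)-t,\qquad F_{1/2}(t)\to\varphi_H(t).
\end{equation}
Apply Lemma~\ref{lem:conc} to $F_1$ and $F_{1/2}$, and use \eqref{AB}. On $\Omega_0$ we obtain $A(\gamma_n)\to\kappa_H'(\gamma)-1$ and $B(\gamma_n)\to\T\varphi_H(\gamma)$. Since $0\le A(\gamma_n)\le L/\gamma_n$ and $0\le B(\gamma_n)\le(p/n+L)/\sqrt{\gamma_n}$, the expectations converge too. Thus
\begin{equation}\label{limmse}
\MSE(\gamma_n)\to c+\kappa_H'(\gamma)-1-2\,\T\varphi_H(\gamma).
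\end{equation}
Lemmas~\ref{lem:fp} and~\ref{lem:conc}, applied to $\kappa_{H_n}$ and $\varphi_{H_n}$, show that the formula in \eqref{de} has the same limit. \qed

\section{Proof of Theorem 2}\label{sec:th2}
Fix an outcome in $\Omega_0$ and a sequence $\gamma_n\in\Gamma$. The moments $m(\Hh_n)\le\frac2n\tr\Sh$ are bounded. As before, it suffices to consider a subsequence on which \eqref{sub} holds and $\Hh_n\Rightarrow H^*$, where $H^*$ has mass $c$. We claim that $H^*=H$.

By \eqref{lim} and Lemma~\ref{lem:conc}, $\kh\to\kappa_H$ on $\Gamma$. If $G_n\Rightarrow G$ and $m(G_n)$ is bounded, Lemma~\ref{lem:fp}(a) and bounded convergence therefore give
\[
J_n(G_n)\to J(G):=\int_\Gamma\bigl[\psi_{1,H}(\kappa_H(t))-\psi_{1,G}(\kappa_H(t))\bigr]^2dt.
\]
Let $H_n^\flat$ be obtained from $H_n$ by rounding each $\sigma_k$ down to the grid. Apart from a mass of at most $L/n$ lying above $n$, this moves each point by at most $1/n$. Hence $H_n^\flat\Rightarrow H$. For large $n$ we have $m(H_n^\flat)\le\frac1n\tr\Sigma\le\frac2n\tr\Sh$, so $H_n^\flat$ is admissible in \eqref{fit}. It follows that
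\[
J(H^*)=\lim J_n(\Hh_n)\le\lim J_n(H_n^\flat)=J(H)=0.
\]
So $\psi_{1,H^*}=\psi_{1,H}$ on the interval $\kappa_H(\Gamma)$, which has positive length.

For a measure $G$ of mass $c$, we have $\psi_{1,G}(u)=cu-u^2\int(\sigma+u)^{-1}dG$. Differentiating at an interior point $u_0$ of that interval shows that $(\sigma+u_0)^{-j}$ has the same integral under $H^*$ and $H$ for all $j\ge0$. By the Weierstrass approximation theorem, the two measures have the same image under the bounded injective map $\sigma\mapsto1/(\sigma+u_0)$. This proves the claim.

Lemmas~\ref{lem:fp} and~\ref{lem:conc} now give $\kh'(\gamma_n)\to\kappa_H'(\gamma)$ and $\T\varphi_{\Hh_n}(\gamma_n)\to\T\varphi_H(\gamma)$. Thus $\widehat{\MSE}(\gamma_n)$ has the limit in \eqref{limmse}, which proves uniform consistency. Finally, $\widehat\gamma$ exists because \eqref{est} is continuous (apply Lemma~\ref{lem:conc} to a constant sequence), and
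\[
0\le\MSE(\widehat\gamma)-\min_\Gamma\MSE\le2\sup_\Gamma|\widehat{\MSE}-\MSE|.
\]
This gives the last assertion. \qed

\section{Proof of Proposition 1}\label{sec:prop}
In this section only, we use the Mar\v{c}enko--Pastur theorem \cite{MP}, \cite[Chapter 3]{BS}. For $\Sigma=I$, it states that the measure with mass $1/n$ at each eigenvalue of $\Sh$ converges weakly, in probability, to a deterministic measure $\nu$ of mass $c$. This measure has compact support, is not concentrated at one point, has no atom at $0$ if $c<1$, and satisfies $\int\lambda\,d\nu=c$ and $\int\lambda^2d\nu=c(1+c)$. Put
\[
d=\int\frac{\lambda}{\lambda+\gamma}\,d\nu,\qquad
b=\int\frac{\sqrt\lambda}{\lambda+\gamma}\,d\nu>0,\qquad
v=\int\frac{\sqrt\lambda}{\sqrt\lambda-i\sqrt\gamma}\,d\nu=d+i\sqrt\gamma\,b.
\]
Then $\E B\to b$ and $v_2\to v$. Let $\delta$ be a root of largest real part of \eqref{quad} with $p/n$ replaced by $c$. Let $\kappa=\kappa(\gamma)>0$ solve $\gamma/\kappa+c/(1+\kappa)=1$. By Sections~\ref{sec:th1} and~\ref{sec:th2}, the middle terms of $\MSE$, $M_1$ and $M_2$ all tend to $\kappa'-1$. The three limits are therefore $c+\kappa'-1-2r$, with $r$ equal, respectively, to
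\[
b,\qquad r_1=\Re\delta,\qquad
r_2=\Re\frac v{1-v}=\frac{d-d^2-\gamma b^2}{(1-d)^2+\gamma b^2}.
\]

(a) Let $c<1$ and $\gamma\downarrow0$. Then $\kappa\le\gamma/(1-c)\to0$, so
\[
\kappa'=\frac1{1-c/(1+\kappa)^2}\to\frac1{1-c}.
\]
One root of the quadratic tends to $c/(1-c)$, and this root is $\delta$ because the real parts add up to $-1$. Also $v\to c$ by bounded convergence. Thus $r_1$ and $r_2$ tend to $c/(1-c)$, and the limits of $M_1$ and $M_2$ tend to
\[
c+\frac c{1-c}-\frac{2c}{1-c}=-\frac{c^2}{1-c}.
\]

(b) Let $\gamma\to\infty$, and put $\beta=\int\sqrt\lambda\,d\nu$. The roots of the quadratic tend to $0$ and $-1$, so $\delta\to0$. From $\delta=c/\bigl((1+\delta)^{-1}-i\sqrt\gamma\bigr)$ and $\gamma d\to c$, we find
\[
\gamma b\to\beta,\qquad\gamma r_1\to c,\qquad\gamma r_2\to c-\beta^2.
\]
The Cauchy--Schwarz inequality, which is strict here, gives $\beta<c$. H\"older's inequality gives $c^3\le\beta^2c(1+c)$, whence
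\[
\beta+\beta^2\ge\frac c{\sqrt{1+c}}+\frac{c^2}{1+c}>c.
\]
So $c-\beta^2<\beta<c$, and $r_2<b<r_1$ for all large $\gamma$, with gaps of exact order $1/\gamma$. \qed

\medskip
Reading the prime of \cite{M} as $+d/d\gamma$ does not rescue either formula. It changes the limit of $M_1$ by $2c(\kappa/\gamma-\kappa')/(1+\kappa)^2=O(\gamma^{-2})$. It raises $M_2$ by $\frac{n+1}{n}(2-2\gamma\,d\hat\delta_1/d\gamma)\ge2$. Neither change cancels a gap of order $1/\gamma$, so (b) still holds.

\end{document}
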